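# Optimal Convergence Rates in Nonparametric Regression with Time Series Errors when the Design Can Be Chosen

Claude

*Autonomous unpublished manuscript*

Let a $k$ times differentiable function $g$ on $[0,1]^D$ be measured $n$ times with stationary errors. The statistician chooses the design points and their order, possibly in the light of earlier measurements. We determine the optimal $L^2$ rate for estimating a derivative $g^{(\nu)}$, or $g$ up to an additive constant. The rate is given by a variational formula in the spectrum, up to logarithmic factors in the error and in the sample size. The errors may be any nondegenerate stationary Gaussian process, or any linear process whose innovations have five moments and a log-density with second derivative bounded below. One sequential procedure, which knows nothing about the errors, attains the rate for all these processes, again up to such factors. Every design chosen in advance loses a power of $n$ for some of them. If the spectral density is known, and is bounded above and below except for finitely many singularities $|\lambda-\lambda_j|^{-\alpha_j}$, then the optimal rate is exactly $n^{-r_\nu}$. Here $r_\nu=(1-\alpha_*)(k-|\nu|)/\{2k+D(1-\alpha_*)\}$ and $\alpha_*=\min(0,\min_j\alpha_j)$.

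**Keywords:** Optimal rate of convergence, sequential design, run order, long memory, antipersistence, unknown spectrum.

## 1 Introduction

Suppose that a smooth function $g:[0,1]^D\to\mathbb R$ is observed through

$$Y_i=g(x_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $i$ is the time of the measurement and $\xi_i$ is a centred stationary process. Feng and Beran (2007) treat the case $D=1$, $x_i=i/n$, with linear errors whose spectral density satisfies $f(\lambda)\sim c_f|\lambda|^{-\alpha}$ at the origin, $|\alpha|<1$. Extending Hall and Hart (1990), they obtain the optimal pointwise rate $n^{-r_\nu(\alpha)}$ for the derivative $g^{(\nu)}$. In general dimension we write

$$r_\nu(\alpha)=\frac{(1-\alpha)(k-|\nu|)}{2k+D(1-\alpha)}.\tag{1.2}$$

The value $r_\nu(0)$ is the exponent of Stone (1982) for iid errors. Long memory ($\alpha>0$) lowers it and antipersistence ($\alpha<0$) raises it.

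Remark 5 of Feng and Beran warns that this answer depends on the design. If the $x_i$ are drawn at random, long memory affects the rate only through the overall level of $g$ (Efromovich, 1999, Yang, 2001), but the gain from antipersistence is lost (Kulik and Lorek, 2011). Each of these rates therefore describes a pair, consisting of an error process and an order of measurement. None of them says what accuracy the error process itself permits.

Design theory for correlated errors has mainly considered a fixed number of parameters and a specified dependence structure. See Bickel and Herzberg (1979), Kiefer and Wynn (1984) for the order of treatments under autoregressive errors, and Dette et al. (2009) for long memory. Dette et al. (2018) optimize designs for a series estimator when the errors are indexed by location. For iid errors, sequential designs do not improve the rate over a Hölder class (Castro et al., 2005). We know of no earlier minimax theory for (1.1) in which all designs compete.

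This paper provides such a theory for Gaussian errors and for linear errors with regular innovations. No condition is placed on the shape of the spectrum.

1. A formula in the spectrum bounds the error of every sequential design from below (Theorem 1). A fixed design attains the bound up to logarithmic factors (Theorem 2(i)).
2. One sequential procedure attains it, up to such factors, for all these error processes at once (Theorem 2(ii)). It thus competes with an oracle who knows the law of the errors and may use any design and any estimator. This is the main result.
3. For fractional and seasonal errors the exact rate is (1.2), with $\alpha$ replaced by the exponent of the deepest zero of the spectrum, wherever that zero lies (Theorem 3). Poles play no role.
4. If the spectrum is unknown, designs chosen in advance lose a power of $n$ (Theorem 4).

Section 2 describes the procedure and the errors, and section 3 states the results. Section 4 collects the lemmas on which they rest. The proofs are in the appendix.

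## 2 The estimator and the error process

### 2.1 The design and the estimator

Let $k\ge1$. The class $\mathcal C^k(B)$ consists of the functions on $[0,1]^D$ whose partial derivatives of order at most $k$ are continuous and bounded by $B$. Fix a multi-index $\nu$ with $|\nu|<k$. The loss is $\|\tilde g^{(\nu)}-g^{(\nu)}\|$. Here $\|\cdot\|$ is the $L^2$ norm if $\nu\ne0$, and the $L^2$ distance to the constant functions if $\nu=0$. The additive constant is left out because it enters the data in the same way under every design.

A design is *sequential* if $x_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random element $U$ independent of the errors. It is *nonsequential* if it depends on $U$ only, and *fixed* if it is deterministic.

For an integer $m\ge1$, divide $[0,1]^D$ into $m^D$ equal cubes. Place a regular grid of $k^D$ nodes inside each cube, which gives $N_m=(km)^D$ nodes. Let $\theta(g)$ be the vector of values of $g$ at the nodes. Given $\hat\theta\in\mathbb R^{N_m}$, interpolate it on each cube by a polynomial of degree less than $k$ in each variable, and let $\hat g^{(\nu)}$ be the derivative, taken cube by cube. Interpolation reproduces Taylor polynomials. Hence, if $\hat\theta=\theta(g)+c\mathbf 1+e$ for some $c\in\mathbb R$, then

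$$\|\hat g^{(\nu)}-g^{(\nu)}\|^2\le Cm^{2|\nu|}\{m^{-2k}+|e|^2/N_m\}.\tag{2.1}$$

A *scheme of length $q$* is a triple $(m,X,L)$. The $q\times N_m$ matrix $X$ has a single 1 in each row and zeros elsewhere, and it records which node is measured at which time. The $N_m\times q$ matrix $L$ satisfies

$$LX=H:=I-\mathbf 1\mathbf 1'/N_m .$$

Applied to the $q$ measurements, $L$ gives an unbiased estimate of $H\theta(g)$. Note that $L\mathbf 1=LX\mathbf 1=0$. The *cost* of the scheme under a $q\times q$ matrix $S$ is

$$m^{2|\nu|}\{m^{-2k}+\operatorname{tr}(LSL')/N_m\}.\tag{2.2}$$

A scheme can be lengthened by giving weight zero to the extra measurements.

Put $q=\lfloor n/(\log n)^8\rfloor$, $n_0=n-2q$ and $\delta_n=n^{-2k-2}$, and write $Y^{(t)}=(Y_{t+1},\dots,Y_{t+q})'$. The *data-driven procedure* has three steps.

1. Take the first $n_0$ measurements at one arbitrary point, and compute
$$\hat\Sigma=\frac1{n_0-q+1}\sum_{t=0}^{n_0-q}Y^{(t)}Y^{(t)\prime}+\delta_nI .$$
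2. Select a scheme $(m,X,L)$ of length $q$ with least cost under $\hat\Sigma$.
3. Draw $t_*$ uniformly from $\{n_0,\dots,n_0+q-1\}$. Run $X$ at times $t_*+1,\dots,t_*+q$, and interpolate $\hat\theta=LY^{(t_*)}$.

The minimum in step 2 exists, because there are finitely many pairs $(m,X)$ and $\hat\Sigma$ is positive definite. The procedure uses only $n$, $D$, $k$ and $\nu$.

### 2.2 The error process

Throughout, $\xi_i$ is either a centred stationary Gaussian process or a linear process

$$\xi_i=\sum_{j=-\infty}^\infty a_j\varepsilon_{i-j},\qquad \sum a_j^2<\infty,\tag{2.3}$$

with iid innovations of mean zero and variance one. Neither causality nor invertibility is required. We fix the scale by $\operatorname{var}(\xi_i)\le1$. We assume that the covariance matrix $\Sigma_n$ of $\xi_1,\dots,\xi_n$ is nonsingular for every $n$. This only excludes spectral measures $F$ with finite support.

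For a finitely supported sequence $w$, put $\hat w(\lambda)=\sum_tw_te^{it\lambda}$. Then $w^*\Sigma_nw=\int|\hat w|^2dF$ for $w\in\mathbb C^n$. Define

$$f_n(\lambda)=n\min\{w^*(\Sigma_n+\delta_nI)w:\ w\in\mathbb C^n,\ \hat w(\lambda)=1\}.\tag{2.4}$$

This is the minimum variance spectrum of Capon (1969), with a small ridge. It is continuous and satisfies $\delta_n\le f_n\le2n$. It plays the part of $2\pi f$ at resolution $1/n$, and it is defined even if $F$ has no density.

## 3 Optimal convergence rates

### 3.1 Assumptions on the innovation distribution

Let $\kappa\ge1$. Gaussian errors are regarded as satisfying both of the following conditions.

**(A1)** The innovations have a positive density $f_\varepsilon$, and $\log f_\varepsilon(z)+\kappa z^2/2$ is convex.

**(A2)** $E|\varepsilon_i|^5\le\kappa$.

**Remark 1.** Condition (A1) holds if $(\log f_\varepsilon)''\ge-\kappa$. It covers the normal and $t$ distributions, which are the examples of Feng and Beran (2007). Condition (A2) is needed only for the data-driven procedure. For the $t$ distribution it requires more than five degrees of freedom.

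### 3.2 Lower bounds to convergence rates

The benchmark is

$$\rho_n=\inf\ \sup_{g\in\mathcal C^k(B)}\big(E\|\tilde g^{(\nu)}-g^{(\nu)}\|^2\big)^{1/2}.$$

The infimum is over all sequential designs and all estimators, and both may depend on the law of the errors.

For a finite set $A$ of integers write $\hat A(\lambda)=\sum_{t\in A}e^{it\lambda}$. For an integer $m\ge1$ put $M=n/m^D$ and

$$J_n(m)=\max_A\ \frac1{2\pi}\int_{-\pi}^{\pi}\min\Big\{M,\ \frac{m^{-2k}E|\hat A(\lambda)|^2}{f_n(\lambda)}\Big\}\,d\lambda .\tag{3.1}$$

The maximum is over all random subsets $A$ of $\{1,\dots,n\}$ with at most $M$ elements. Let $m_n$ be the largest $m$ with $J_n(m)\ge1$, and let $m_n=1$ if there is none.

**Theorem 1** *Assume (A1). There is a $c>0$, depending only on $k,D,B$ and $\kappa$, such that for $n\ge4$, every sequential design and every estimator,*

$$\sup_{g\in\mathcal C^k(B)}P\big(\|\tilde g^{(\nu)}-g^{(\nu)}\|\ge c\,m_{6n}^{-(k-|\nu|)}\big)\ge c .$$

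**Remark 2.** Lemma 2 of Feng and Beran (2007) says that a bump is undetectable while $\mathbf g'\Sigma^{-1}\mathbf g$ stays bounded. Formula (3.1) is the counterpart of this criterion for a free design. The set $A$ is the schedule of visits to one cube, and the second entry of the minimum is the spectral form of $\mathbf g'\Sigma^{-1}\mathbf g$ for $\mathbf g=m^{-k}1_A$. The truncation at $M$ reflects the competition between cubes. A narrow band of frequencies can carry only a few of the $m^D$ unknowns, however quiet it is.

### 3.3 Achievability

**Theorem 2** *There is a constant $c_0=c_0(k,D)$ such that the following holds for all large $n$ and all integers $1\le p\le n/(\log n)^{c_0}$. Put $b_{n,p}=(\log n)^{c_0}\,m_p^{-(k-|\nu|)}$.*

*(i) There are a fixed design and a linear estimator, depending on $F$, whose root mean square error over $\mathcal C^k(B)$ is at most $b_{n,p}$.*

*(ii) Under (A1) and (A2), the data-driven procedure satisfies*

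$$\sup_{g\in\mathcal C^k(B)}P\big(\|\hat g^{(\nu)}-g^{(\nu)}\|>b_{n,p}\big)\le\epsilon_n,$$

*where $\epsilon_n\to0$. The sequence $\epsilon_n$ and the meaning of "large" depend only on $k,D,B$ and $\kappa$.*

Taking $p=6n'$ and applying Theorem 1 to $n'$ observations gives a statement in which (3.1) no longer appears.

**Corollary 1** *Let $c_1=c_0+1$ and $n'=\lfloor n/(\log n)^{c_1}\rfloor$. The data-driven procedure satisfies*

$$P\big(\|\hat g^{(\nu)}-g^{(\nu)}\|\le(\log n)^{c_1}\rho_{n'}\big)\to1,$$

*uniformly over $g\in\mathcal C^k(B)$ and over all error processes of section 2.2 that satisfy (A1) and (A2).*

Here $\rho_{n'}$ is the optimal risk for the process that actually generates the data. It is not a worst case over a class of spectra.

**Remark 3.** We do not know whether logarithmic factors are needed at this level of generality, and their exponents have not been optimized. Step 2 of the procedure is a search over exponentially many designs, and no claim is made about its computational cost.

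### 3.4 Fractional errors and the need for sequential designs

For the usual time series models the optimal rate can be found without logarithmic factors.

**Theorem 3** *Assume (A1).*

*(i) Let $F$ have a density $f(\lambda)\asymp\prod_{j}|e^{i\lambda}-e^{i\lambda_j}|^{-\alpha_j}$ on $[-\pi,\pi]$, with finitely many distinct points $e^{i\lambda_j}$ and exponents $\alpha_j\in(-\infty,1)$. Put $\alpha_*=\min(0,\min_j\alpha_j)$. Then $\rho_n\asymp n^{-r_\nu(\alpha_*)}$, and a fixed design attains this rate.*

*(ii) Let $F$ be arbitrary, and let $f$ be the density of its absolutely continuous part. If $\operatorname{ess\,inf}f>0$, then $\rho_n\asymp n^{-r_\nu(0)}$. Otherwise $\rho_n=o(n^{-r_\nu(0)})$.*

**Remark 4.** Let $D=1$ and $f(\lambda)\asymp|\lambda|^{-\alpha}$. For $\alpha\le0$, no reordering, replication or sequential choice of the design points improves the exponent of Feng and Beran. For $\alpha>0$ the best exponent is Stone's. Part (i) also covers ordinary and seasonal over-differencing of any order. The design in its proof switches between a node and a reference point at the quietest frequency. This is the switching principle of Dicke (1946).

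By Theorems 1 and 2(i), a sequential design gains at most logarithmic factors when $F$ is known. The situation changes when $F$ is unknown.

**Theorem 4** *Fix $\beta\in(0,1)$. For $\omega\in[\pi/3,2\pi/3]$ let the errors be Gaussian with variance one and spectral density proportional to $|\cos\lambda-\cos\omega|^\beta$. There is a $c>0$ such that, for every nonsequential design that does not depend on $\omega$ and every estimator, even one that is told $\omega$,*

$$\sup_\omega\ \sup_{g\in\mathcal C^k(B)}P\big(\|\tilde g^{(\nu)}-g^{(\nu)}\|\ge c\,n^{-r_\nu(0)}\big)\ge c .$$

*The data-driven procedure attains the faster rate $n^{-r_\nu(-\beta)}$ in probability, up to a power of $\log n$, uniformly in $\omega$ and $g$.*

## 4 Auxiliary results

### 4.1 Notations

Put $\ell=\log n$. We write $a\lesssim b$ if $a\le C\ell^{C'}b$, where $C'$ depends only on $k$ and $D$, and $C$ depends only on $k,D,B$ and $\kappa$. A quantity is *negligible* if it is uniformly $O(n^{-Q})$ for every $Q$. The Euclidean norm is $|\cdot|$, the order of Hermitian matrices is $\preceq$, and $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^\pi h(\lambda)d\lambda$.

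Let $\phi_{b,r}$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. Its transform is $\Phi_b^r$, where $\Phi_b(\mu)=b^{-1}\sum_{t=0}^{b-1}e^{it\mu}$. For $|\mu|\le\pi$,

$$|\Phi_b(\mu)|\le\min\{1,\pi/(b|\mu|)\}.\tag{4.1}$$

In particular, if $r=\lceil\ell^2\rceil$, then $\Phi_b^r$ is negligible for $9/b\le|\mu|\le\pi$.

### 4.2 The likelihood and the information

**Lemma 1** *Assume (A1). Let $Z\in\mathbb R^d$ be a linear function of finitely many $\xi_i$, with nonsingular covariance matrix $\Gamma$. Then $Z$ has a density $f_Z$ for which $\log f_Z(z)+\kappa z'\Gamma^{-1}z/2$ is convex. Moreover, $P(Z'\Gamma^{-1}Z\le e^{-3}d/\kappa)\le e^{-d}$.*

The next lemma shows that, if $J_{6n}(m)<1$, every design leaves a fixed fraction of the unknowns poorly determined.

**Lemma 2** *Let $n\ge4$, $N=m^D$ and $J_{6n}(m)<1$. Let $X$ be an $n\times N$ matrix with entries in $[0,1]$ and at most one nonzero entry in each row. Then at least $N/4$ eigenvalues of $X'\Sigma_n^{-1}X$ are at most $144\,m^{2k}$.*

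### 4.3 From one schedule to a complete scheme

Formula (3.1) concerns the visits to a single cube. The next two lemmas fit many such schedules into the available time and then extend the result to all contrasts.

**Lemma 3** *There is a $c_2=c_2(k,D)$ with the following property for large $n$. Let $p\le n$, $J_p(m)\ge1$ and $N=m^D\ge\ell^{c_2}$. Then there are $T\lesssim p$ and a matrix $X$, whose columns are the indicators of fewer than $N$ disjoint subsets of $\{1,\dots,T\}$, such that $X'(\Sigma_T+\delta_pI)^{-1}X$ has $d_1$ eigenvalues of size at least $\gamma$. Here $d_1\ge2$, $d_1\gtrsim N$ and $\gamma\gtrsim m^{2k}$.*

**Lemma 4** *For large $n$ and every $p\le n$ there is a scheme of length $T'\lesssim p$ whose cost under $\Sigma_{T'}+\delta_pI$ is $\lesssim m_p^{-2(k-|\nu|)}$.*

### 4.4 The past dominates the near future

The matrix $\hat\Sigma$ need not be a good estimate of $\Sigma_q$. For example, if the errors are Gaussian and $F$ has atoms, the power observed at these frequencies stays random for all $n$. We therefore compare the observed past directly with the realized future. Let $q$ and $n_0$ be as in section 2.1, and put $\xi^{(t)}=(\xi_{t+1},\dots,\xi_{t+q})'$.

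**Lemma 5** *Assume (A1) and (A2), and fix $Q>0$. With probability tending to one, uniformly over the error processes, all $w\in\mathbb R^q$ satisfy*

$$\sum_{t=n_0}^{n_0+q-1}(w'\xi^{(t)})^2\le\ell^9\sum_{t=0}^{n_0-q}(w'\xi^{(t)})^2+n^{-Q}|w|^2 .$$

Thus a filter with almost $n$ coefficients may be fitted to a single stretch of length $n$, whatever the spectrum. Selecting a filter by its empirical output is in the spirit of Juditsky and Nemirovski (2009), who consider unknown signals in white noise.

## Appendix: Proofs

**Proof of Lemma 1.** First let $Z$ depend on finitely many innovations, which includes the Gaussian case. We may take $\Gamma=I$. Complete $Z$ to an orthogonal transformation $(Z,Z_1)$ of these innovations. By (A1), the joint density multiplied by $e^{\kappa|z|^2/2}$ is log-convex in $z$ for each $z_1$. By Hölder's inequality, integration over $z_1$ preserves log-convexity.

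In general, write $Z$ as a finite sum with covariance $\Gamma_K$ plus an independent remainder, where $\Gamma_K\to\Gamma$. Then $f_Z$ is a mixture of translates of the density of the finite sum. Hence $\log f_Z(z)+\kappa z'\Gamma_K^{-1}z/2$ is convex, and we let $K\to\infty$.

For the second claim take $\Gamma=I$. A supporting hyperplane at $z$ gives $f_Z(z+u)\ge f_Z(z)\exp(b'u-\kappa|u|^2/2)$ for some vector $b$. Integration in $u$ gives $f_Z\le(\kappa/2\pi)^{d/2}$. A ball of radius $\sqrt{cd}$ has volume at most $(2\pi ec)^{d/2}$. Take $c=e^{-3}/\kappa$. ◇

**Proof of Lemma 2.** Put $\psi(x)=x/(1+x)$, $s=m^{-2k}/72$, $M=6n/N$, $\delta=\delta_{6n}$ and $G=X'\Sigma_n^{-1}X$. An eigenvalue of $G$ above $2/s$ contributes more than $2/3$ to $\operatorname{tr}\psi(sG)$. It is therefore enough to show that $\operatorname{tr}\psi(sG)\le N/2$.

If $M<1$, this follows from $\operatorname{rank}G\le n$. So let $M\ge1$. Replace by zero every column of $X$ that has more than $M$ nonzero entries. There are at most $N/6$ such columns, and by interlacing the trace drops by at most $N/6$. We show that the new trace is at most $N/3$.

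Let $w\in\mathbb C^n$. The function $\mu\mapsto\hat w(\mu)\Phi_n(\mu-\lambda)$ is the transform of a vector in $\mathbb C^{6n}$. By (2.4),

$$\frac{|\hat w(\lambda)|^2f_{6n}(\lambda)}{6n}\le\int|\hat w(\mu)|^2|\Phi_n(\mu-\lambda)|^2\Big(dF(\mu)+\frac{\delta\,d\mu}{2\pi}\Big).$$

Sum this over $\lambda_j=\varphi+2\pi j/n$, $j=1,\dots,n$, and use $\sum_j|\Phi_n(\mu-\lambda_j)|^2=1$. In the orthonormal coordinates $\hat w(\lambda_j)/\sqrt n$ we obtain

$$\Sigma_n+\delta I\succeq\Delta:=\operatorname{diag}\{f_{6n}(\lambda_j)/6\}.$$

Put $W=sXX'+2\delta I$. Then $\Sigma_n+W\succeq(\Delta+W)/2$. The map $S\mapsto\operatorname{tr}S(\Sigma_n+S)^{-1}$ is increasing, and its value at $sXX'$ is $\operatorname{tr}\psi(sG)$. Hence

$$\operatorname{tr}\psi(sG)\le2\operatorname{tr}W(\Delta+W)^{-1}=2\operatorname{tr}\psi(\Delta^{-1/2}W\Delta^{-1/2})\le2\sum_j\min(1,W_{jj}/\Delta_{jj}),$$

where the last step uses the concavity of $\psi$. If $X_l$ denotes the $l$-th column, then $W_{jj}=sn^{-1}\sum_l|\hat X_l(\lambda_j)|^2+2\delta$.

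Define a random set $A$ as follows. With probability $1/2$ let $A=\{1\}$. Otherwise let $A=\{i:X_{il}>u\}$, with $l$ uniform on $\{1,\dots,N\}$ and $u$ uniform on $(0,1)$. Then $|A|\le M$, and Jensen's inequality gives

$$2E|\hat A|^2\ge1+N^{-1}\sum_l|\hat X_l|^2 .$$

Since $m\le6n$ and $n\ge4$, we have $2\delta n/N\le s$. Thus $W_{jj}\le2s(N/n)E|\hat A(\lambda_j)|^2$. Averaging over $\varphi$ yields

$$N^{-1}\operatorname{tr}\psi(sG)\le\big\langle\min\{M/3,\ 24sE|\hat A|^2/f_{6n}\}\big\rangle\le J_{6n}(m)/3<1/3 .$$
◇

**Proof of Lemma 3.** Put $s=m^{-2k}$ and $M=p/N$, and note that $M\ge1$. Let $A$ attain $J_p(m)$. Put $P=E|\hat A|^2$ and $h=\min\{1,sP/(Mf_p)\}$, so that $\langle h\rangle\ge N/p$. The constants implicit in $\lesssim$ below do not depend on $c_2$, which is chosen at the end.

*Step 1: frequencies.* Divide the circle into $2\lfloor p/6\rfloor$ equal arcs, each longer than $18/p$. Choose a maximizer $\lambda_j$ of $h$ in each closed arc. Keeping either the even or the odd arcs, we have $\sum h(\lambda_j)\ge N/8$, and the intervals $I_j=[\lambda_j-9/p,\lambda_j+9/p]$ are disjoint.

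Discard the points with $h(\lambda_j)<1/(16p)$. At the remaining points both $P$ and $f_p$ lie between $n^{-C}$ and $n^C$. Sort these points into $O(\ell^2)$ classes by the dyadic sizes of $P$ and $f_p$, and keep a class with the largest sum of $h$. We obtain $d$ points, and numbers $P_*$ and $f_*\ge\delta_p$, such that

$$P(\lambda_j)\ge P_*,\qquad f_p(\lambda_j)\le f_*,\qquad d\gtrsim N,\qquad dP_*/p\gtrsim f_*/s .\tag{A.1}$$

Let $\Omega$ be the union of the corresponding intervals $I_j$.

Write $A_t=A\cap[1,t]$. For $\mu\in I_j$, summation by parts gives

$$|\hat A(\lambda_j)|\le|\hat A(\mu)|+\frac9p\sum_{t=1}^p|\hat A_t(\mu)| .$$

Let $A^\circ$ equal $A$ with probability $1/10$, and otherwise $A_t$ with $t$ uniform on $\{1,\dots,p\}$. By Jensen's inequality,

$$E|\hat A^\circ(\mu)|^2\ge P_*/100\qquad(\mu\in\Omega).\tag{A.2}$$

*Step 2: a quiet subspace.* Put $r=\lceil\ell^2\rceil$, $T=(r+1)p$ and $\tilde\Sigma=\Sigma_T+\delta_pI$. Let $z_j\in\mathbb C^p$ attain the minimum in the definition of $f_p(\lambda_j)$, so that $|z_j|^2\le2/\delta_p$. Define $w_j\in\mathbb C^T$ by

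$$\hat w_j(\mu)=\hat z_j(\mu)\Phi_p(\mu-\lambda_j)^r .$$

Then $w_j^*\tilde\Sigma w_j\le f_*/p$. Also $|w_j|^2\ge1/T$, because $\hat w_j(\lambda_j)=1$. Rescale $w_j$ to unit length. Now $w_j^*\tilde\Sigma w_j\le(r+1)f_*$, and $\hat w_j$ is negligible outside $I_j$ by (4.1). Inner products between different $w_j$ are therefore negligible, both in the Euclidean sense and with respect to $\tilde\Sigma$. By Fourier inversion and the Cauchy–Schwarz inequality, each coordinate of $w_j$ has squared modulus at most $3/p$.

Let $\mathcal H$ be the span of the $w_j$, and let $\Pi$ be the orthogonal projection on it. We conclude that $\dim\mathcal H=d$, that unit vectors of $\mathcal H$ have negligible transforms outside $\Omega$, and that $\Pi_{tt}\le4d/p$. Furthermore $w^*\tilde\Sigma w\lesssim f_*|w|^2$ on $\mathcal H$. Taking $w=\Pi x$ in the inequality $|w^*x|^2\le(w^*\tilde\Sigma w)(x^*\tilde\Sigma^{-1}x)$ gives

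$$x^*\tilde\Sigma^{-1}x\gtrsim|\Pi x|^2/f_*\qquad(x\in\mathbb C^T).\tag{A.3}$$

*Step 3: packing.* We choose $N'=\lfloor\min(d/4,N/16)\rfloor$ disjoint subsets $S_1,\dots,S_{N'}$ of $\{1,\dots,T\}$, each of size at most $M$, one after another. Suppose that $S_1,\dots,S_{j-1}$ have been chosen, and let $O$ be their union. Then $|O|\le p/16$, so that $\sum_{t\in O}\Pi_{tt}\le d/4$.

Let $u$ run through an orthonormal basis of the subspace of $\mathcal H$ orthogonal to $1_{S_1},\dots,1_{S_{j-1}}$. This subspace has dimension at least $3d/4$. Let $v_u$ be $u$ with its coordinates in $O$ set to zero. Then $\sum_u|v_u|^2\ge d/2$. Up to a negligible term,

$$|v_u|^2=u^*v_u\le\langle1_\Omega|\hat v_u|^2\rangle^{1/2}.$$

By the Cauchy–Schwarz inequality, $\sum_u\langle1_\Omega|\hat v_u|^2\rangle\ge d/5$.

Let $t$ be uniform on $\{1-p,\dots,T-1\}$ and independent of $A^\circ$. Put $S=\big((A^\circ+t)\cap[1,T]\big)\setminus O$. Parseval's identity and (A.2) give

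$$E\sum_u|u^*1_S|^2=\frac1{T+p-1}\sum_u\big\langle|\hat v_u|^2E|\hat A^\circ|^2\big\rangle\ge\gamma_0:=\frac{dP_*}{500(T+p)} .$$

Let $S_j$ be a realization of $S$ for which the sum is at least $\gamma_0$. That sum is the squared distance from $\Pi1_{S_j}$ to the span of $\Pi1_{S_1},\dots,\Pi1_{S_{j-1}}$.

The matrix $X$ with columns $1_{S_j}$ thus satisfies $\det(X'\Pi X)\ge\gamma_0^{N'}$. All eigenvalues of $X'\Pi X$ are at most $n$. If $d_1$ of them are at least $\gamma_0/2$, it follows that $2^{N'}\le(2n/\gamma_0)^{d_1}$. By (A.1), $\gamma_0\gtrsim f_*/s\ge\delta_n$. Hence $d_1\gtrsim N'$. For $c_2$ large enough we have $N'\gtrsim N$ and $d_1\ge2$. Now apply (A.3). ◇

**Proof of Lemma 4.** Put $m=m_p$. If $m^D<\ell^{c_2}$, use a single cube, measure each node once and take $L=H$. The cost is bounded, which is enough in this case.

Otherwise take $X$ and $\tilde\Sigma$ from Lemma 3 and its proof. Add one column for the unused times, and add zero columns until there are $N_m$ columns. By interlacing, $G=X'\tilde\Sigma^{-1}X$ still has $d_1$ eigenvalues of size at least $\gamma$. Intersect the span of the corresponding eigenvectors with $\mathbf 1^\perp$, and let $\Pi_0$ be the projection on this intersection. Its rank is at least $d_1-1\gtrsim N_m$. With $G^+$ the pseudo-inverse, the matrix $L_0=\Pi_0G^+X'\tilde\Sigma^{-1}$ satisfies

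$$L_0X=\Pi_0,\qquad\operatorname{tr}(L_0\tilde\Sigma L_0')\le N_m/\gamma .$$

Relabel the nodes by $R$ independent uniform permutations. This gives triples $(X_j,L_j,\Pi_j)$ with $L_jX_j=\Pi_j$ and $E\Pi_j=H\operatorname{rank}(\Pi_0)/(N_m-1)$.

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most one and their sum has mean $\mu I$, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/8}$. Apply this on $\mathbf 1^\perp$, with $R\lesssim1$ chosen so that $\mu\ge16\log N_m$. For some choice of the permutations, $S=\sum_j\Pi_j\succeq H$.

Run $X_1,\dots,X_R$ consecutively and put $L=S^+(L_1,\dots,L_R)$. This is a scheme of length $T'=RT\lesssim p$. By stationarity and the triangle inequality in $L^2$,

$$\operatorname{tr}L(\Sigma_{T'}+\delta_pI)L'\le R^2N_m/\gamma\lesssim N_m\,m^{-2k}.$$
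◇

**Proof of Lemma 5.** Put $K=\lceil\ell^5\rceil$, $r=\lceil\ell^2\rceil$ and $\eta=n^{-Q-10}$. Constants in this proof may depend on $Q$.

*Step 1: one stationary sequence.* Let $u_0,\dots,u_K$ be real linear functions of the errors, with a Toeplitz covariance matrix and variance at most $n$. Let $\Gamma$ be the covariance matrix of $u_1,\dots,u_K$. Let $\tau$ be the least number $\tau\ge\eta$ with $\log\det(I+\Gamma/\tau)\le K$.

Add independent white noise of variance $\tau$ to the sequence, and predict its term number 0 linearly from the other $K$ terms. Prediction variances decrease with the number of predictors, and those for $0,\dots,K-1$ predictors have product $\det(\Gamma+\tau I)$. So the prediction variance is at most $\det(\Gamma+\tau I)^{1/K}\le e\tau$. Hence there are deterministic coefficients $b_j$ such that

$$z=u_0-\sum_{j=1}^Kb_ju_j\qquad\text{satisfies}\qquad\operatorname{var}(z)+\tau\sum b_j^2\le e\tau .$$

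In particular,

$$u_0^2\le2z^2+6\sum_{j=1}^Ku_j^2 .\tag{A.4}$$

If $\tau>\eta$, then $\log\det(I+\Gamma/\tau)=K$. Each eigenvalue of $\Gamma$ contributes at most $C\ell$ to this, and each eigenvalue below $\tau/2$ contributes at most $1/2$. So at least $c\ell^4$ eigenvalues are at least $\tau/2$. Apply Lemma 1 to the corresponding principal components. Whether or not $\tau>\eta$, we get

$$\tau\le\eta+C\ell^{-4}\sum_{j=1}^Ku_j^2\tag{A.5}$$

outside an event of probability at most $e^{-c\ell^4}$.

*Step 2: localization in frequency.* Put $\phi=\phi_{2q,r}$, so that $\phi\le1/(2q)$. The distribution $\phi_{2q,r-1}$ gives mass at least $1/(2r)$ to some block of $q$ consecutive integers. Hence $\phi\ge1/(4rq)$ on some block $\{t',\dots,t'+q-1\}$.

Put $t_j=n_0-t'-4rqj$. For $|w|=1$ and $0\le j\le K$ define

$$U_j(\lambda,w)=\sum_t\phi(t)e^{-i\lambda t}\,w'\xi^{(t_j+t)}=\sum_iv_i\,\xi_{t_j+i},\qquad\text{where}\quad\hat v(\mu)=\Phi_{2q}(\mu-\lambda)^r\hat w(\mu).$$

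For $1\le j\le K$ the windows $t_j+\operatorname{supp}\phi$ are disjoint and lie in $[0,n_0-q]$, because $rKq=O(n/\ell)$. Only $\xi_1,\dots,\xi_{2n}$ are involved. For fixed $(\lambda,w)$, Step 1 applies to the real parts of the $U_j$ and to their imaginary parts.

*Step 3: the tail of $z$.* We find an event $\mathcal E$, not depending on $(\lambda,w)$, such that $P(\mathcal E)\to1$ and each of the resulting variables $z$ satisfies

$$P\big(\mathcal E\cap\{z^2>\ell^8\tau\}\big)\le2e^{-c\ell^4}.\tag{A.6}$$

For Gaussian errors this is clear. Under (2.3) write $z=\sum_s\zeta_s\varepsilon_s$, where $|\zeta|^2\le e\tau$. There are two bounds on the coefficients.

First, $\hat\zeta(\mu)$ is the product of $\hat a(-\mu)$, whose mean square is at most one, and a function that is negligible outside two arcs of length $9/q$. Fourier inversion and the Cauchy–Schwarz inequality give $\zeta_s^2\le C\tau/q$.

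Second, $\zeta$ lies in the span of the coefficient sequences of $\xi_1,\dots,\xi_{2n}$. Let $\pi_s$ be the diagonal entries of the projection on this span. Then $\zeta_s^2\le e\tau\pi_s$ and $\sum\pi_s\le2n$.

Thus $|\zeta_s|\le h_s\sqrt\tau$, where $h_s=C\min(1/q,\pi_s)^{1/2}$ does not depend on $(\lambda,w)$, and

$$\sum_sh_s^5\le Cnq^{-3/2}\to0 .$$

Let $\mathcal E$ be the event that $h_s|\varepsilon_s|\le1$ for all $s$. By (A2), $P(\mathcal E^c)\le\kappa\sum h_s^5$. On $\mathcal E$ we have $z=\sum\zeta_s\varepsilon_s1\{h_s|\varepsilon_s|\le1\}$. The terms of this sum are independent and bounded by $\sqrt\tau$. Its variance is at most $e\tau$, and its mean is at most $\kappa\sqrt\tau\sum h_s^5$ in modulus. Bernstein's inequality gives (A.6).

By (A.4)–(A.6), for each fixed $(\lambda,w)$ the inequality

$$|U_0|^2\le C\ell^4\sum_{j=1}^K|U_j|^2+C\ell^8\eta\tag{A.7}$$

holds on $\mathcal E$, apart from an event of probability at most $6e^{-c\ell^4}$.

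*Step 4: all filters.* On the arc $|\mu-\lambda|\le9/(2q)$, the function $\hat w$ differs from its Taylor polynomial of degree $r-1$ at $\lambda$ by at most $\sqrt q\,(9/2)^r/r!$, which is negligible. Outside this arc $\hat v$ is negligible. For fixed $\lambda$, the functions $\hat v$ are therefore within negligible uniform distance of a space of complex dimension $r$. They are bounded by $\sqrt q$, and they are Lipschitz in $\lambda$ with constant at most $n^2$. Hence the set of all $v$ has a Euclidean $\eta$-net consisting of at most $e^{C\ell^3}$ of its members.

With probability tending to one, (A.7) holds at all points of this net and $\sum_{i\le2n}\xi_i^2\le n^2$. Replacing $v$ by a nearest net point then changes each $U_j$ by at most $n\eta$. So (A.7) holds for all $(\lambda,w)$, with a larger $C$.

Finally, integrate (A.7) over $\lambda$. Parseval's identity and the bounds on $\phi$ give

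$$\frac1{(4rq)^2}\sum_{t=n_0}^{n_0+q-1}(w'\xi^{(t)})^2\le\frac{C\ell^4}{(2q)^2}\sum_{t=0}^{n_0-q}(w'\xi^{(t)})^2+C\ell^8\eta .$$

For large $n$ this implies the lemma. ◇

**Proof of Theorem 1.** Put $m=m_{6n}+1$ and $N=m^D$, so that $J_{6n}(m)<1$. Let $\Psi\not\equiv0$ be smooth, with values in $[0,1]$ and compact support inside the open unit cube. Define

$$g_\theta(x)=\sum_{l\in\{0,\dots,m-1\}^D}\theta_l\Psi(mx-l),\qquad\theta\in[-b,b]^N,\quad b=b_0m^{-k}.$$

For small $b_0$ these functions belong to $\mathcal C^k(B)$. Integration cube by cube shows that

$$\|g_\theta^{(\nu)}-g_{\tilde\theta}^{(\nu)}\|^2\ge c\,m^{2|\nu|}|\theta-\tilde\theta|^2/N .\tag{A.8}$$

Give the $\theta_l$ independent priors with density $\varpi(t)=b^{-1}\cos^2\{\pi t/(2b)\}$.

We apply the idea of the van Trees inequality (see Gill and Levit, 1995) conditionally on the data. Given $U$ and $\theta$, the map from the errors to the observations shifts each coordinate by a function of the earlier ones, so it preserves Lebesgue measure. The likelihood is therefore $f_\xi(Y-X\theta)$. Here $f_\xi$ is the density of $(\xi_1,\dots,\xi_n)$, and $X_{il}=\Psi(mx_i-l)$ is determined by $Y$ and $U$. Put $G=X'\Sigma_n^{-1}X$. By Lemma 1, the log-likelihood plus $\kappa\theta'G\theta/2$ is convex in $\theta$.

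Let $V$ be the diagonal matrix of the posterior means of $-(\log\varpi)''(\theta_l)$. Then $E\operatorname{tr}V=N\pi^2/b^2$. We claim that

$$\operatorname{cov}(\theta\mid Y,U)\succeq(V+\kappa G)^{-1}.\tag{A.9}$$

Suppose first that the convex function above is smooth. The posterior density and its gradient vanish on the boundary of $[-b,b]^N$. By integration by parts, its Fisher information for location equals the posterior mean of minus the Hessian of its logarithm. This matrix is at most $V+\kappa G$, so (A.9) follows from the Cramér–Rao inequality. In general, approximate the convex function uniformly on $[-b,b]^N$ by smooth convex functions. Both sides of (A.9) converge, because $\varpi\cdot(\log\varpi)''$ is bounded.

Lemma 2 applies to every realization of $X$. Evaluate the trace on the eigenvectors that it provides, and use the Cauchy–Schwarz inequality. This gives

$$\operatorname{tr}(V+\kappa G)^{-1}\ge\frac{(N/4)^2}{\operatorname{tr}V+144\kappa Nm^{2k}} .$$

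By Jensen's inequality, every estimator $\tilde\theta$ has Bayes risk $E|\tilde\theta-\theta|^2\ge cNb^2$.

Given $\tilde g^{(\nu)}$, let $\tilde\theta\in[-b,b]^N$ minimize $\|\tilde g^{(\nu)}-g_{\tilde\theta}^{(\nu)}\|$. Since $|\tilde\theta-\theta|^2\le4Nb^2$, the event $|\tilde\theta-\theta|^2\ge cNb^2/2$ has probability at least $c/8$. On this event, (A.8) and the triangle inequality show that the loss is at least a constant times $m^{-(k-|\nu|)}$. Finally, $m\le2m_{6n}$. ◇

**Proof of Theorem 2.** For $c_0$ large enough, the scheme of Lemma 4 has length at most $q$. Part (i) follows from (2.1).

For (ii), recall that $L\mathbf 1=0$ for every scheme. The cost under $\hat\Sigma$ is therefore unchanged if $Y^{(t)}$ is replaced by $\xi^{(t)}$ in step 1 of the procedure. Since $\delta_n\le\delta_p$, the expected cost under $\hat\Sigma$ of the scheme of Lemma 4 is $\lesssim m_p^{-2(k-|\nu|)}$. By Markov's inequality, the cost of the selected scheme obeys a bound of the same form with probability at least $1-1/\ell$.

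Apply Lemma 5, with $Q=2k+2$, to each row of the selected matrix $L$. Since $n/q\lesssim1$, with probability tending to one

$$\frac1q\sum_{t=n_0}^{n_0+q-1}|L\xi^{(t)}|^2\lesssim\operatorname{tr}(L\hat\Sigma L').$$

The starting time $t_*$ is independent of the errors. A second use of Markov's inequality gives $|L\xi^{(t_*)}|^2\lesssim\operatorname{tr}(L\hat\Sigma L')$, outside a further event of probability $1/\ell$. Now $\hat\theta=H\theta(g)+L\xi^{(t_*)}$, and (2.1) and (2.2) complete the proof. ◇

**Proof of Theorem 3.** Put $\beta=-\alpha_*$ in part (i).

*Lower bounds.* In (i) we have $f(\lambda)\ge c|\chi(e^{i\lambda})|^2$, where $\chi(z)=\prod_j(1-ze^{-i\lambda_j})^{\beta/2}$. We bound $f_n$ by a classical argument for Christoffel functions (compare Máté et al., 1991).

Let $w\in\mathbb C^n$ with $\hat w(\lambda)=1$. Reflecting zeros in the unit circle gives a polynomial $W$ of degree less than $n$, without zeros in the open disc, such that $|W(e^{i\mu})|=|\hat w(\mu)|$. Put $\varrho=1-1/n$. For $|z|\ge1$ we have $|\varrho e^{i\lambda}-z|^2\ge\varrho|e^{i\lambda}-z|^2$. Apply this to each factor of $W\chi$, and then apply the Cauchy–Schwarz inequality to the Taylor series of $W\chi$. We obtain

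$$c|\chi(e^{i\lambda})|^2\le|(W\chi)(\varrho e^{i\lambda})|^2\le\frac{\langle|W\chi|^2\rangle}{1-\varrho^2}\le Cn\,w^*\Sigma_nw .$$

Hence $f_n(\lambda)\ge c\min_j|e^{i\lambda}-e^{i\lambda_j}|^\beta$.

In (3.1), bound the integrand by $M$ within distance $\epsilon/M$ of the $\lambda_j$, where $\epsilon$ is a small constant. Elsewhere use the bound on $f_n$ and $\langle E|\hat A|^2\rangle\le M$. This gives

$$J_n(m)\le\tfrac12+Cm^{-2k}M^{1+\beta}.$$

Thus $m_n\le Cn^{(1+\beta)/\{2k+D(1+\beta)\}}$, and Theorem 1 gives the lower bound. If $\operatorname{ess\,inf}f>0$ in (ii), then $f_n\ge c$, and the same argument applies with $\beta=0$.

*Upper bounds.* In (i), choose $\lambda_*$ such that $f(\lambda)\le C|\lambda-\lambda_*|^\beta$ near $\lambda_*$, and fix an integer $r>(1+\beta)/2$. Give each node a block of $\lfloor n/N_m\rfloor$ consecutive times, and put $b=\lfloor n/\{(r+1)N_m\}\rfloor$. Define a filter $z$, which fits in one block for large $b$, by

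$$\hat z(\mu)=\Phi_b(\mu-\lambda_*)^r(1-e^{ij\mu}).$$

If $\lambda_*\ne0$, let $j$ be a fixed positive integer with $|1-e^{ij\lambda_*}|\ge1$. If $\lambda_*=0$, let $j=b$. Evaluation at $\lambda_*$, or at $\pi/b$ in the second case, shows that $\sum|z_t|\ge c$. Moreover $\sum z_t=0$, and (4.1) gives $\int|\hat z|^2dF\le Cb^{-1-\beta}$.

A suitable multiple $w$ of the real or the imaginary part of $z$ therefore satisfies

$$\sum w_t=0,\qquad\sum|w_t|=2,\qquad\operatorname{var}\Big(\sum w_t\xi_t\Big)\le Cb^{-1-\beta}.$$

In the block of a node $x$, measure at $x$ when $w_t>0$, and at a common reference point $x_0$ otherwise. Then $\sum w_tY_t$ is unbiased for $g(x)-g(x_0)$. By (2.1) the mean square error is at most

$$Cm^{2|\nu|}\{m^{-2k}+(n/m^D)^{-1-\beta}\}.$$

The choice $m\asymp n^{(1+\beta)/\{2k+D(1+\beta)\}}$ proves (i).

For (ii) take $r=1$ and $\lambda_*\ne0$. By the Fejér–Lebesgue theorem for measures, $b\int|\Phi_b(\mu-\lambda_*)|^2dF(\mu)\to2\pi f(\lambda_*)$ for almost every $\lambda_*$. So, for any $v>\operatorname{ess\,inf}f$, a suitable $\lambda_*$ makes the variance above at most $Cv/b$ for large $b$, with an absolute constant $C$. Taking $m\asymp(n/v)^{1/(2k+D)}$ gives $\limsup n^{r_\nu(0)}\rho_n\le Cv^{r_\nu(0)}$. Both upper bounds in (ii) follow. ◇

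**Proof of Theorem 4.** Use the prior from the proof of Theorem 1 with $m=\lceil n^{1/(2k+D)}\rceil$. Let $\omega$ be uniform on $[\pi/3,2\pi/3]$, independent of $\theta$ and $U$, and revealed to the estimator. Denote the spectral density by $f_\omega$. By the Cauchy–Schwarz inequality,

$$x'\Sigma_n^{-1}x=\sup_w\frac{(w'x)^2}{w'\Sigma_nw}\le\frac1{4\pi^2}\int\frac{|\hat x(\lambda)|^2}{f_\omega(\lambda)}\,d\lambda .$$

Since $\beta<1$, the mean of $1/f_\omega(\lambda)$ over $\omega$ is bounded uniformly in $\lambda$. The design is nonsequential, so $X$ is independent of $\omega$. Hence $E\operatorname{tr}G\le CE\operatorname{tr}(X'X)\le Cn$. By (A.9), applied conditionally on $\omega$, and by Jensen's inequality,

$$E|\tilde\theta-\theta|^2\ge\frac{N^2}{E\operatorname{tr}(V+G)}\ge cNm^{-2k}.$$

The last paragraph of the proof of Theorem 1 now gives the lower bound.

On the other hand, $f_\omega(\lambda)\le C|\lambda-\omega|^\beta$. The upper bound in the proof of Theorem 3, with $\lambda_*=\omega$ and $j=1$, gives $\rho_n\le Cn^{-r_\nu(-\beta)}$ uniformly in $\omega$. The claim about the data-driven procedure follows from Corollary 1. ◇

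## References

Bickel, P.J. and Herzberg, A.M. (1979). Robustness of design against autocorrelation in time I: Asymptotic theory, optimality for location and linear regression. *Ann. Statist.*, 7, 77–95.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, 57, 1408–1418.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, 18.

Dette, H., Konstantinou, M. and Schorning, K. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553.

Dette, H., Leonenko, N., Pepelyshev, A. and Zhigljavsky, A. (2009). Asymptotic optimal designs under long-range dependence error structure. *Bernoulli*, 15, 1036–1056.

Dicke, R.H. (1946). The measurement of thermal radiation at microwave frequencies. *Rev. Sci. Instrum.*, 17, 268–275.

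Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory*, 45, 1735–1741.

Feng, Y. and Beran, J. (2007). Optimal convergence rates in nonparametric regression with fractional time series errors. Preprint, Heriot-Watt University and University of Konstanz.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.*, 36, 339–351.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27, 157–179.

Kiefer, J. and Wynn, H.P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Ann. Statist.*, 12, 431–450.

Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. *J. Statist. Plann. Inference*, 141, 508–523.

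Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.*, 134, 433–453.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, 7, 633–655.
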